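\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\dv}{div}
\allowdisplaybreaks

\title{Strategic Averaging Is Score Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The denoiser of a diffusion model has been interpreted as the outcome of an economy in which a continuum of agents report their signals truthfully. We ask what the same economy computes when it has $n$ agents, so that reports matter, and the principal only averages them. For every prior with finite variance, the equilibrium is essentially unique, and the agents' misreports exactly minimize a regularized score-matching loss. With signal variance $\sigma^2$ fixed and finite Fisher information, the rescaled average misreport converges to the score of the prior. When $\sigma^{2k}\ll n\ll\sigma^{2k+2}$, it converges instead to the best approximation of the score by polynomials of degree $k$. We also characterize first-order efficiency, which fails for data on curved manifolds, and show that $n^{-3}$ is the best possible order of the welfare gap outside the Gaussian family. A diffusion sampler that uses a large averaging economy at each noise level generates a Gaussian, whatever the data.
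\end{abstract}

\section{Introduction}

Forecasting platforms, rating systems and federated learners all pool information by averaging reports. The operator of such a system usually knows less about the quantity being estimated than the participants do, and the participants are free to adjust what they send. What the system computes is therefore decided in equilibrium.

\citet{helou} connects this kind of aggregation with generative modeling. In that paper, agents observe a hidden state through Gaussian noise, and all of them want a public decision to be close to the state. Lemma~1 there shows that truth-telling is an equilibrium under a linear outcome rule, because a member of a continuum cannot move the average. Proposition~2 identifies the welfare-maximizing decision with the denoiser of a diffusion model. These statements concern different rules. The denoiser is nonlinear unless the prior is Gaussian, and a principal can apply it only if she knows the prior.

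This leaves a natural question. \emph{If the principal keeps the linear rule, and there are finitely many agents, do their incentives supply the missing nonlinearity?} There is reason to doubt it. No agent sees the pooled signal at which the denoiser must be evaluated, and her own uncertainty about the state does not shrink as the population grows.

We show that the answer is nevertheless yes for regular priors, and that it is yes because the agents misreport. Each agent distorts her signal in such a way that the distortions, once averaged, reproduce the score $\nabla\log p$ at the true state. In effect, the population deconvolves the score. The limits of deconvolution then become limits of the economy: weak signals, singular data and complex singularities of the score each cause a loss that we can describe precisely.

Our contributions are (i) an exact identification of equilibrium with regularized score matching, for every population size and prior; (ii) a staircase of limits between the Wiener filter and the full score; (iii) a necessary and sufficient condition for first-order efficiency; and (iv) a lower bound of order $n^{-3}$ on the welfare gap for every non-Gaussian prior, with a sharp constant.

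\section{Related Work}

Our game is a quadratic team problem. The description of team optima by orthogonality conditions, and their linearity under Gaussian information, go back to \citet{radner}. Part~(i) of Theorem~\ref{thm:eq} is an instance of that theory. That agents with common interests may misreport to correct a fixed aggregation rule is familiar from voting \citep{austen,mclennan}. \citet{rausser} study exaggeration in information aggregation games.

The equilibrium equation is also that of a beauty contest \citep{morris} with strong strategic substitutes. \citet{huo} show that, for linear Gaussian signals, the equilibrium of a beauty contest is the forecast of one agent with modified signal precision. Here that agent is the planner. \citet{lambert} solve general quadratic games when information is finite or suitable conditional expectations are linear. For unrestricted information, \citet{martimort} prove that the collective estimate is unbiased. We determine the nonlinear equilibrium for non-Gaussian priors and measure its distance from the planner's forecast.

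In statistics, \citet{zhang} and \citet{rosenblatt} analyze averages of local M-estimators when each machine holds many samples, and the latter identify a second-order loss from averaging. Our agents hold one signal each and may apply any function to it, so our lower bounds hold for every one-shot averaging scheme. The first-order limit we obtain is a prior-averaged version of the minimal unbiased variance of \citet{barankin}. The corresponding limit for the planner is the MMSE dimension of \citet{wu}.

Score matching is due to \citet{hyvarinen}, and its link with denoising to \citet{vincent}. \citet{sriperumbudur} study a version with a kernel penalty chosen by the statistician, whereas our penalty is produced by the game. Two of our techniques have clear precedents. Comparing additive functions with functions of a sum through Hermite expansions is the method of \citet{brown}; see also \citet{johnson}. Polynomial limits of kernel methods at large length scales are known as flat limits \citep{driscoll,barthelme}, and Lemma~\ref{lem:flat} is an analogue for our penalty. To our knowledge, the link between equilibrium misreports and score matching, and the welfare results drawn from it, are new.

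\section{Averaging in a Finite Economy}

\subsection{Setting}

A hidden state $x_0\in\R^d$ has law $\mu$, with finite second moment and nonsingular covariance $\Sigma$. (If $\Sigma$ is singular, replace $\R^d$ by the affine hull of the support.) There are $n\ge2$ agents, who know $\mu$. Agent $i$ observes
\[
y_i=x_0+\sigma z_i,\qquad z_i\sim\N(0,I),
\]
with $x_0,z_1,\dots,z_n$ independent. Let $\nu$ be the law of $y_i$. For a function $h$, write $\bar h=\frac1n\sum_ih(y_i)$. We use $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|$ for the norm of $L^2(\mu)$.

\paragraph{The planner's benchmark.}
Put $t=\sigma^2/n$. The pooled signal $x_t=\frac1n\sum_iy_i$ is sufficient for $x_0$, and is distributed as the forward diffusion at noise variance $t$. (Dividing by $\alpha_t$ brings the variance-preserving process of \citet{helou} to this form.) Let $p_t$ be its density and $s_t=\nabla\log p_t$. By Tweedie's formula, the Bayes denoiser and its loss are
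\begin{equation}\label{eq:tweedie}
B_n=\E[x_0\mid y_1,\dots,y_n]=x_t+t\,s_t(x_t),\qquad
M_n=\E|B_n-x_0|^2=dt-t^2\,\E|s_t(x_t)|^2 .
\end{equation}

We say that $\mu$ has \emph{finite Fisher information} if it has a weakly differentiable density $p$ with $\nabla p=ps$ for some $s\in L^2(\mu)$, called the \emph{score}. Differentiating the convolution that defines $p_t$ then gives
\begin{equation}\label{eq:condscore}
s_t(x_t)=\E[s(x_0)\mid y_1,\dots,y_n].
\end{equation}
The error $\varepsilon(t)=\E|s(x_0)-s_t(x_t)|^2$ tends to $0$ with $t$, as one sees by approximating $s$ with bounded continuous functions. Thus the planner improves on the truthful average by $t^2(\|s\|^2+o(1))$.

\subsection{Players' Behaviors}

Agent $i$ sends a report $m_i\in\R^d$. It may depend on $y_i$ and on private randomness, and must have finite second moment. The principal chooses $D=A\cdot\frac1n\sum_im_i$ for a fixed invertible matrix $A$. Every agent has utility $-|D-x_0|^2$, which is also social welfare. Equilibrium means Bayesian Nash equilibrium. Relabeling the reports absorbs $A$, so we take $A=I$ except when discussing truth-telling.

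For a vector field $h\in L^2(\nu)$, define
\[
Ph(x)=\E\,h(x+\sigma z_1),\qquad \V(h)=\E|h(y_1)-Ph(x_0)|^2 .
\]
Lemma~\ref{lem:hermite} shows that $Ph$ is smooth. Since the signals are independent given $x_0$, for any target $u\in L^2(\mu)$ we have
\begin{equation}\label{eq:J}
J_n^u(h):=\E|\bar h-u(x_0)|^2=\|Ph-u\|^2+\tfrac1n\V(h).
\end{equation}
The quadratic part of this functional is $(1-\frac1n)\|Ph\|^2+\frac1n\|h\|_{L^2(\nu)}^2$. It is therefore continuous and strongly convex, and has a unique minimizer.

Let $f_n$ be the minimizer for $u=\id$. We write
\[
f_n(y)=y+t\,g_n(y),\qquad D_n=\bar f_n=x_t+t\,\bar g_n,\qquad R_n=\E|D_n-x_0|^2,
\]
and call $g_n$ the rescaled \emph{misreport}. The \emph{welfare gap} is
\[
\Delta_n=R_n-M_n=\E|D_n-B_n|^2 .
\]

\subsection{Main Results}

The four theorems below are proved in the Appendix.

\begin{theorem}[Equilibrium Is Score Matching]\label{thm:eq}
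For every $\mu$, $\sigma>0$ and $n\ge2$:
\begin{enumerate}
\item[(i)] The profile $m_i=f_n(y_i)$ is an equilibrium. It is the only one, up to adding constants that sum to zero, and no strategy profile has loss below $R_n$.
\item[(ii)] The misreport $g_n$ is the unique minimizer over $L^2(\nu)$ of
\[
S_n(g)=\E\big[\,|Pg(x_0)|^2+2\dv Pg(x_0)\,\big]+\tfrac1n\V(g),
\]
and $R_n=dt+t^2S_n(g_n)$. If $\mu$ has finite Fisher information, then $S_n=J_n^s-\|s\|^2$ and
\begin{equation}\label{eq:gap}
\Delta_n/t^2=\min_gJ_n^s(g)-\varepsilon(t).
\end{equation}
\item[(iii)] $\Delta_n=0$ if and only if $\mu$ is Gaussian. Truth-telling is an equilibrium under the rule $A$ if and only if $\mu=\N(0,\Sigma)$ and $A=\Sigma(\Sigma+tI)^{-1}$.
\end{enumerate}
\end{theorem}

The expectation in $S_n$ is Hyv\"arinen's loss for the vector field $Pg$. By part (i), the inefficiencies found below cannot be repaired with transfers, since transfers can only induce a different strategy profile.

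\begin{theorem}[The Score Staircase]\label{thm:stair}
Let $\mu$ have finite Fisher information. Let $n\to\infty$, with $\sigma$ allowed to depend on $n$ and with $t\to0$.
\begin{enumerate}
\item[(i)] If $\sigma^2=o(\log n)$, in particular if $\sigma$ is fixed, then
\[
\frac{D_n-x_t}{t}\longrightarrow s(x_0)\ \text{ in }L^2,\qquad \Delta_n=o(t^2).
\]
If polynomials form a dense subspace of $L^2(\mu)$, it suffices that $\sigma^{j}/n\to0$ for every $j\ge1$.
\item[(ii)] Let $k\ge1$ and $\E|x_0|^{2k}<\infty$. Suppose that $\sigma^{2k}/n\to\lambda\in[0,\infty)$ and $\sigma^{2k+2}/n\to\infty$. Let $q$ minimize
\[
L(q)=\|q-s\|^2+\frac{\lambda}{k!}|\nabla^kq|^2
\]
over polynomial vector fields of degree at most $k$. Then $Pg_n\to q$ in $L^2(\mu)$ and $\Delta_n/t^2\to L(q)$. If $\lambda=0$, then also $(D_n-x_t)/t\to q(x_0)$ in $L^2$.
\end{enumerate}
\end{theorem}

In case (i), a principal who knows nothing about the prior obtains asymptotically all of the planner's gain over the truthful average. If instead $\sigma^2=n^a$ with $\frac1{k+1}<a<\frac1k$, the economy computes the orthogonal projection $q$ of the score onto polynomials of degree at most $k$. It then obtains the share $\|q\|^2/\|s\|^2$ of that gain.

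The next two theorems make no regularity assumption on the prior.

\begin{theorem}[First-Order Efficiency]\label{thm:first}
Fix $\sigma$ and let $n\to\infty$.
\begin{enumerate}
\item[(i)] $R_n/t$ increases to
$\delta=\sigma^{-2}\min\{\V(f):Pf=\id\ \mu\text{-a.e.}\}\in(0,d]$.
\item[(ii)] Along any sequence of population sizes, $R_n/M_n\to1$ if and only if $M_n/t\to d$.
\item[(iii)] If no nonzero entire function on $\C^d$ vanishes on the support of $\mu$, then $\delta=d$.
\end{enumerate}
\end{theorem}

The truthful average has loss $dt$. Part (ii) therefore says that the economy matches the planner to first order only when the truthful average already does.

For the last theorem, put
\[
K(\mu)=\sum_{j\ge2}\frac{\sigma^{2j-2}}{j!}\,\E|\nabla^js(x_0)|^2
\]
if $\mu$ has a smooth positive density $p$ such that $s=\nabla\log p$ extends to an entire function. Put $K(\mu)=\infty$ otherwise. Note that $K(\mu)=0$ exactly when $\mu$ is Gaussian.

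\begin{theorem}[A Sharp Speed Limit]\label{thm:speed}
Fix $\sigma$. For every $\mu$,
\[
\liminf_{n\to\infty}\Delta_n/t^3\ge K(\mu).
\]
If $\mu$ has a smooth positive density with $s=Pg$ for some $g\in L^2(\nu)$, then $\Delta_n/t^3\to K(\mu)<\infty$.
\end{theorem}

For instance, if $d=1$ and $p(x)\propto e^{-x^4/4}$, we may take $g(y)=3\sigma^2y-y^3$. This gives $\Delta_n\sim(18\sigma^2\,\E x_0^2+6\sigma^4)\,t^3$.

\section{Averaging Economies as Diffusion Models}

\subsection{What a Large Economy Generates}

A diffusion model needs its denoiser at positive noise levels. A large economy has a given level $t$ when $\sigma^2=nt$, which is the bottom of the staircase. Define the Wiener filter
\[
W_t(x)=\E x_0+\Sigma(\Sigma+tI)^{-1}(x-\E x_0).
\]

\begin{proposition}[Large Economies Are Linear]\label{prop:wiener}
Fix $t>0$ and let $\sigma^2=nt$. For every $\mu$, we have $\E|D_n-W_t(x_t)|^2\to0$ as $n\to\infty$.
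\end{proposition}

\begin{proof}
For affine $q$ we have $\|q-\id\|^2+t|\nabla q|^2=\E|q(x_t)-x_0|^2$, which is minimized by $W_t$. Lemma~\ref{lem:flat} with $u=\id$, $k=1$ and $\lambda=t$ gives $R_n\to\E|W_t(x_t)-x_0|^2$. Now $W_t(x_t)=\frac1n\sum_iW_t(y_i)$, and $D_n$ is the orthogonal projection of $x_0$ onto variables of the form $\bar h$. Hence $\E|D_n-W_t(x_t)|^2=\E|W_t(x_t)-x_0|^2-R_n\to0$.
\end{proof}

Fix noise levels $t_N>\dots>t_0>0$, and run the ancestral sampler of \citet{ho} with the economy as its denoiser. At level $t=t_l$ and current point $x$, hand out the signals $y_i=x+\sqrt{nt}\,(\xi_i-\frac1n\sum_j\xi_j)$. This is their conditional law given $x_t=x$. Collect the equilibrium decision $D_n$ and move to
\[
rx+(1-r)D_n+\sqrt{r(1-r)t}\;\xi_0,\qquad r=t_{l-1}/t_l .
\]
Here $\xi_0,\dots,\xi_n$ are fresh standard Gaussian vectors.

\begin{corollary}[Only Gaussians Are Generated]
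Start the sampler from a nondegenerate Gaussian law. As $n\to\infty$, its output converges in total variation to a Gaussian law that depends on $\mu$ only through its mean and covariance.
\end{corollary}

\begin{proof}
Compare one step with the step that uses $W_t(x)$ in place of $D_n$. Because of the added noise $\xi_0$, the two laws differ in total variation by at most $\min\{1,Ce_n(x)\}$, where $e_n(x)=\E[\,|D_n-W_t(x)|\mid x_t=x]$ and $C$ depends only on the levels. By Proposition~\ref{prop:wiener}, $e_n\to0$ in $L^1(p_t)$. Since $p_t>0$, the integral of this bound tends to $0$ under any fixed absolutely continuous law. The chain that uses $W_t$ has nondegenerate Gaussian marginals. Summing the errors of the $N$ steps under these marginals proves the claim.
\end{proof}

\subsection{Data on a Manifold}

At small noise, the Bayes denoiser removes the noise normal to a data manifold. The economy cannot match this, and may remove no noise at all to first order. Recall that the support is not contained in a hyperplane.

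\begin{corollary}[Manifolds Defeat Averaging]
Fix $\sigma$. If $\mu$ is supported on a smooth closed submanifold of dimension $k<d$, then $\liminf R_n/M_n>1$. For every $d\ge2$ there is a smooth closed curve whose uniform law has $\delta=d$ and $\liminf R_n/M_n\ge d$.
\end{corollary}

\begin{proof}
Let $\pi$ be a nearest-point map onto the manifold. Then $|\pi(x_t)-x_0|\le2|x_t-x_0|$, and the derivative of $\pi$ at a point of the manifold is the projection onto the tangent space. Dominated convergence gives $\limsup M_n/t\le k$. The first claim follows from Theorem~\ref{thm:first}(ii).

For the second, take a smooth closed curve containing the arc
\[
\gamma(u)=\big(u,\ e^{-1/u},\ e^{-1/u^2},\dots,\ e^{-1/u^{d-1}}\big),\qquad 0<u\le1,
\]
which extends smoothly through $u=0$. As $u\to0$, each coordinate is eventually smaller than any power of the preceding one. We claim that a nonzero entire function $F$ of $r\le d$ variables satisfies $|F(\gamma_1,\dots,\gamma_r)|\ge\gamma_r^N$ for some $N$ and all small $u$. This is clear for $r=1$. For $r>1$, write $F(w)=w_r^m\big(F_1(w_1,\dots,w_{r-1})+O(w_r)\big)$ with $F_1\not\equiv0$. By induction $|F_1|/\gamma_r\to\infty$ along the arc, so $|F|\ge\gamma_r^{m+1}$ for small $u$. Theorem~\ref{thm:first}(iii) now gives $\delta=d$, while $\limsup M_n/t\le1$.
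\end{proof}

\section{A Worked Example}

We illustrate the results on the simplest bimodal prior, for which the rate can be computed. Its score is real analytic but has complex poles. The share of the planner's gain that is lost tends to zero, though more slowly than any power of $n$.

\begin{proposition}[Two Gaussian Modes]
Let $d=1$ and $\mu=\frac12\N(-b,1)+\frac12\N(b,1)$, with $b,\sigma>0$ fixed. Then
\[
\Delta_n=t^2\exp\left(-\Big(\frac\pi b+o(1)\Big)\sqrt{\frac{\log n}{\log(1+\sigma^2)}}\,\right).
\]
\end{proposition}

\begin{proof}
The score $s(x)=-x+b\tanh(bx)$ is Lipschitz, so $\varepsilon(t)\le\E|s(x_0)-s(x_t)|^2=O(1/n)$. By \eqref{eq:gap}, it suffices to estimate $\min J_n^s$.

The functional $J_n^s(g)$ is the integral against $\mu$ of the nonnegative function $(Pg-s)^2(x)+\frac1n\operatorname{Var}g(x+\sigma z_1)$. Let $j_n(w)$ be its minimum when the integrating measure is replaced by $\N(0,w)$, with $s$ unchanged. For each $w>1$ there are positive constants with $c\,\N(0,1)\le\mu\le C_w\,\N(0,w)$. Hence
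\begin{equation}\label{eq:sandwich}
c\,j_n(1)\le\min J_n^s\le C_w\,j_n(w).
\end{equation}

Fix $w\ge1$ and put $\rho=1+\sigma^2/w$. The operator $P$ sends the $m$th orthonormal Hermite polynomial of $\N(0,w+\sigma^2)$ to $\rho^{-m/2}$ times that of $\N(0,w)$. Let $c_m$ be the coefficients of $s$ in the latter basis. Minimizing one coefficient at a time gives
\[
j_n(w)=\sum_{m\ge1}c_m^2\,\frac{\rho^m-1}{n+\rho^m-1}\asymp\sum_{m\ge1}c_m^2\min\{1,\rho^m/n\}.
\]
The even coefficients vanish. Put $\beta=b\sqrt w$ and $\theta=\pi/(2\beta)$. The classical integral $\beta\tanh(\beta z)=\int_0^\infty\sin(\omega z)/\sinh(\theta\omega)\,d\omega$ shows that, for odd $m\ge3$,
\[
|c_m|=\frac{b}{\beta\sqrt{m!}}\int_0^\infty\frac{\omega^me^{-\omega^2/2}}{\sinh(\theta\omega)}\,d\omega\asymp m^{-1/4}e^{-\theta\sqrt m}.
\]
The last estimate uses Stirling's formula and the bound $\omega^me^{-\omega^2/2}\le(m/e)^{m/2}e^{-(\omega-\sqrt m)^2/2}$, which is tight up to a constant on $[\sqrt m,\sqrt m+1]$. The range $\omega\le1$ contributes only $O(1/\sqrt{m!})$.

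Let $m_*=\log n/\log\rho$. The terms with $m\ge m_*$ sum to a quantity of order $e^{-2\theta\sqrt{m_*}}$. The other terms contribute at most the same order, since $\rho^m/n=\rho^{-(m_*-m)}$ and $\sqrt m\ge\sqrt{m_*}-\sqrt{m_*-m}$. Thus $j_n(w)\asymp e^{-2\theta\sqrt{m_*}}$. Insert this in \eqref{eq:sandwich}, take logarithms, and let $n\to\infty$ and then $w\downarrow1$.
\end{proof}

\section{Conclusion}

In a finite averaging economy, the agents' incentives define a score-matching problem, and their misreports solve it. For regular priors and informative signals, this recovers the planner's gain without the principal knowing the prior. It does not make the economy a generative model: at a fixed noise level a large economy is linear, and on manifolds it is inefficient to first order. Removing these losses requires a different outcome rule or more communication. Our results assume a common objective, a prior shared by the agents, and a fixed dimension. We leave open what happens when these assumptions are relaxed.

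\begin{thebibliography}{99}\small

\bibitem[Austen-Smith and Banks(1996)]{austen}
D.~Austen-Smith and J.~S. Banks. Information aggregation, rationality, and the Condorcet jury theorem. \emph{American Political Science Review}, 90, 1996.

\bibitem[Barankin(1949)]{barankin}
E.~W. Barankin. Locally best unbiased estimates. \emph{Annals of Mathematical Statistics}, 20, 1949.

\bibitem[Barthelm\'e et~al.(2023)]{barthelme}
S.~Barthelm\'e, P.-O. Amblard, N.~Tremblay, and K.~Usevich. Gaussian process regression in the flat limit. arXiv:2201.01074, 2023.

\bibitem[Brown(1982)]{brown}
L.~D. Brown. A proof of the central limit theorem motivated by the Cram\'er--Rao inequality. In \emph{Statistics and Probability: Essays in Honor of C.~R. Rao}. North-Holland, 1982.

\bibitem[Driscoll and Fornberg(2002)]{driscoll}
T.~A. Driscoll and B.~Fornberg. Interpolation in the limit of increasingly flat radial basis functions. \emph{Computers and Mathematics with Applications}, 43, 2002.

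\bibitem[Helou(2026)]{helou}
N.~Helou. Microeconomic foundations of multi-agent learning. arXiv:2601.03451, 2026.

\bibitem[Ho et~al.(2020)]{ho}
J.~Ho, A.~Jain, and P.~Abbeel. Denoising diffusion probabilistic models. In \emph{NeurIPS}, 2020.

\bibitem[Huo and Pedroni(2020)]{huo}
Z.~Huo and M.~Pedroni. A single-judge solution to beauty contests. \emph{American Economic Review}, 110, 2020.

\bibitem[Hyv\"arinen(2005)]{hyvarinen}
A.~Hyv\"arinen. Estimation of non-normalized statistical models by score matching. \emph{Journal of Machine Learning Research}, 6, 2005.

\bibitem[Johnson and Barron(2004)]{johnson}
O.~Johnson and A.~Barron. Fisher information inequalities and the central limit theorem. \emph{Probability Theory and Related Fields}, 129, 2004.

\bibitem[Lambert et~al.(2018)]{lambert}
N.~S. Lambert, G.~Martini, and M.~Ostrovsky. Quadratic games. NBER Working Paper 24914, 2018.

\bibitem[Martimort and Stole(2011)]{martimort}
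D.~Martimort and L.~Stole. The collective wisdom of beauty contests. MPRA Paper 32872, 2011.

\bibitem[McLennan(1998)]{mclennan}
A.~McLennan. Consequences of the Condorcet jury theorem for beneficial information aggregation by rational agents. \emph{American Political Science Review}, 92, 1998.

\bibitem[Morris and Shin(2002)]{morris}
S.~Morris and H.~S. Shin. Social value of public information. \emph{American Economic Review}, 92, 2002.

\bibitem[Rausser et~al.(2008)]{rausser}
G.~C. Rausser, L.~K. Simon, and J.~Zhao. Rational exaggeration in information aggregation games. CUDARE Working Paper 1067, 2008.

\bibitem[Rosenblatt and Nadler(2016)]{rosenblatt}
J.~Rosenblatt and B.~Nadler. On the optimality of averaging in distributed statistical learning. \emph{Information and Inference}, 5, 2016.

\bibitem[Sriperumbudur et~al.(2017)]{sriperumbudur}
B.~Sriperumbudur, K.~Fukumizu, A.~Gretton, A.~Hyv\"arinen, and R.~Kumar. Density estimation in infinite dimensional exponential families. \emph{Journal of Machine Learning Research}, 18, 2017.

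\bibitem[Radner(1962)]{radner}
R.~Radner. Team decision problems. \emph{Annals of Mathematical Statistics}, 33, 1962.

\bibitem[Vincent(2011)]{vincent}
P.~Vincent. A connection between score matching and denoising autoencoders. \emph{Neural Computation}, 23, 2011.

\bibitem[Wu and Verd\'u(2011)]{wu}
Y.~Wu and S.~Verd\'u. MMSE dimension. \emph{IEEE Transactions on Information Theory}, 57, 2011.

\bibitem[Zhang et~al.(2013)]{zhang}
Y.~Zhang, J.~C. Duchi, and M.~J. Wainwright. Communication-efficient algorithms for statistical optimization. \emph{Journal of Machine Learning Research}, 14, 2013.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Two Lemmas}

For $h\in L^2(\nu)$, write
\[
v_j(h;x)=\frac{\sigma^{2j}}{j!}|\nabla^jPh(x)|^2,\qquad
\V_j(h)=\E\,v_j(h;x_0),\qquad
\V_{\ge2}=\sum_{j\ge2}\V_j .
\]

\begin{lemma}[Hermite Expansion of a Report]\label{lem:hermite}
Let $h\in L^2(\nu)$ and $H=Ph$.
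\begin{enumerate}
\item[(a)] $H$ extends to an entire function on $\C^d$, and $H\equiv0$ implies $h=0$. Moreover, $\V(h)=\sum_{j\ge1}\V_j(h)$. If $\V_{\ge2}(h)=0$, then $h$ is affine.
\item[(b)] $\E\big|\bar h-\E[\bar h\mid x_t]\big|^2=\sum_{j\ge2}(n^{-1}-n^{-j})\V_j(h)$.
\item[(c)] If $Q$ is the Taylor polynomial of $H$ of degree $k$ at $a\in\R^d$, then for all $w\in\C^d$,
\[
|(H-Q)(a+w)|^2\le(|w|/\sigma)^{2k+2}\,e^{|w|^2/\sigma^2}\sum_{j>k}v_j(h;a).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $\mu$-almost every $x$, the variable $h(x+\sigma z_1)$ is square integrable. At any such $x$, a change of variables gives
\[
H(x+w)=\E\Big[h(x+\sigma z_1)\exp\Big(\frac{w\cdot z_1}{\sigma}-\frac{w\cdot w}{2\sigma^2}\Big)\Big].
\]
The right side converges absolutely and is entire in $w$. The exponential is the generating function of the Hermite polynomials $\mathrm{He}_\alpha$. Comparing coefficients gives the $L^2$ expansion
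\begin{equation}\label{eq:hermite}
h(x+\sigma z)=\sum_\alpha\frac{\sigma^{|\alpha|}}{\alpha!}\,\partial^\alpha H(x)\,\mathrm{He}_\alpha(z).
\end{equation}
Its component $h_j$ of degree $j$ has squared norm $v_j(h;x)$. All the claims in (a) follow.

(b) Let $Z=n^{-1/2}\sum_iz_i$. By sufficiency and exchangeability, $\E[\bar h\mid x_t]=\E[h(y_1)\mid x_0,Z]$. Condition on $x_0=x$. The standard Gaussian vectors $z_1$ and $Z$ have correlation $n^{-1/2}$, so Mehler's formula gives $\E[h_j(z_1)\mid Z]=n^{-j/2}h_j(Z)$. The conditional variance of $\E[\bar h\mid x_t]$ is thus $\sum_{j\ge1}n^{-j}v_j(h;x)$, while that of $\bar h$ is $n^{-1}\sum_{j\ge1}v_j(h;x)$. Subtract and integrate over $x$.

(c) The remainder is at most $\sum_{j>k}|\nabla^jH(a)|\,|w|^j/j!$. Apply Cauchy--Schwarz and the inequality $\sum_{j>k}r^j/j!\le r^{k+1}e^r$, with $r=|w|^2/\sigma^2$.
\end{proof}

Since $B_n$ is a function of $x_t$, part (b) bounds the welfare gap by the nonlinearity of the reports:
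\begin{equation}\label{eq:nonlinear}
\Delta_n\ \ge\ \frac{n-1}{n^2}\,\V_{\ge2}(f_n)\ =\ \Big(1-\frac1n\Big)\frac{t^3}{\sigma^2}\,\V_{\ge2}(g_n).
\end{equation}

\begin{lemma}[Polynomial Limits]\label{lem:flat}
Let $u\in L^2(\mu)$, $k\ge1$ and $\E|x_0|^{2k}<\infty$. Assume that no nonzero polynomial of degree at most $k$ vanishes $\mu$-almost everywhere. Suppose that $\sigma^{2k}/n\to\lambda\in[0,\infty)$ and $\sigma^{2k+2}/n\to\infty$. Let $h_n$ minimize $J_n^u$, and let $q$ minimize $L^u(q)=\|q-u\|^2+\lambda|\nabla^kq|^2/k!$ over polynomial fields of degree at most $k$. Then
\[
Ph_n\to q\ \text{ in }L^2(\mu),\qquad J_n^u(h_n)\to L^u(q).
\]
\end{lemma}

\begin{proof}
The hypotheses imply that $q$ is unique and that $\sigma\to\infty$. The operator $P$ preserves the leading terms of a polynomial, so $q=Ph$ for a polynomial $h$ of degree at most $k$, which lies in $L^2(\nu)$. Testing with this $h$ and using Lemma~\ref{lem:hermite}(a) gives
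\begin{equation}\label{eq:limsup}
\limsup J_n^u(h_n)\le L^u(q).
\end{equation}

Choose a ball $O$ so large that $\mu(O)>1/2$ and that the $L^2(\mu|_O)$ seminorm is a norm on polynomials of degree at most $k$. This is possible because the null spaces of these seminorms decrease with the radius, have finite dimension, and have trivial intersection.

Put $H_n=Ph_n$. Comparison with $h=0$ gives $\|H_n\|\le2\|u\|$ and $\V(h_n)\le n\|u\|^2$. Hence some $a_n\in O$ has $\sum_{j>k}v_j(h_n;a_n)\le2n\|u\|^2$. Let $Q_n$ be the Taylor polynomial of $H_n$ of degree $k$ at $a_n$. Since $n/\sigma^{2k+2}\to0$, Lemma~\ref{lem:hermite}(c) shows that $H_n-Q_n\to0$ locally uniformly on $\C^d$. In particular, $Q_n$ is bounded in $L^2(\mu|_O)$, so its coefficients are bounded.

Every subsequence therefore has a further subsequence along which $H_n$ converges locally uniformly on $\C^d$ to a polynomial field $Q$ of degree at most $k$. The derivatives converge too, by Cauchy's estimates. Fatou's lemma gives
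\[
\liminf\|H_n-u\|^2\ge\|Q-u\|^2,\qquad
\liminf\tfrac1n\V(h_n)\ge\tfrac{\lambda}{k!}|\nabla^kQ|^2 .
\]
By \eqref{eq:limsup}, $Q=q$ and both quantities converge to their lower bounds. Finally, $H_n-u$ converges to $q-u$ pointwise and its norm converges to $\|q-u\|$. It therefore converges in $L^2(\mu)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:eq}}

\paragraph{Step 1: Existence and Uniqueness.}
Given $y_i$, agent $i$'s expected loss is a strictly convex quadratic in her report. Best replies are thus pure, and a pure profile is an equilibrium exactly when
\begin{equation}\label{eq:foc}
\E[D-x_0\mid y_i]=0\quad\text{for every }i.
\end{equation}
The first-order condition for $f_n$ is $\E[(D_n-x_0)\cdot\bar h]=0$ for all $h\in L^2(\nu)$. By exchangeability, this is \eqref{eq:foc}.

Condition \eqref{eq:foc} says that $D-x_0$ is orthogonal to every sum $\sum_ih_i(y_i)$ with $h_i\in L^2(\nu)$. So all equilibria have the same decision, and this decision minimizes the loss among pure profiles. Private randomization only adds variance. If $\sum_ih_i(y_i)=0$ almost surely, independence given $x_0$ forces each $h_i$ to be constant. This proves (i).

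\paragraph{Step 2: The Score-Matching Identity.}
For $f=\id+tg$,
\[
J_n^{\id}(f)=dt+2t\,\E[(x_t-x_0)\cdot\bar g]+t^2\big(\|Pg\|^2+\tfrac1n\V(g)\big).
\]
The terms of degree one in \eqref{eq:hermite} give
\[
\E[(x_t-x_0)\cdot\bar g]=\tfrac\sigma n\,\E[z_1\cdot g(y_1)]=t\,\E\dv Pg(x_0).
\]
Thus $J_n^{\id}(\id+tg)=dt+t^2S_n(g)$.

Suppose now that the Fisher information is finite. By \eqref{eq:tweedie} and \eqref{eq:condscore}, the same cross term equals $-t\,\E[s(x_0)\cdot\bar g]=-t\,\E[s(x_0)\cdot Pg(x_0)]$. Hence $S_n=J_n^s-\|s\|^2$. By \eqref{eq:condscore} again,
\[
J_n^s(g_n)=\E|\bar g_n-s_t(x_t)|^2+\varepsilon(t)=\Delta_n/t^2+\varepsilon(t).
\]
This proves (ii).

\paragraph{Step 3: The Gaussian Case.}
If $\mu$ is Gaussian, then $B_n=\frac1n\sum_iW_t(y_i)$, so $f_n=W_t$ and $\Delta_n=0$. Conversely, if $\Delta_n=0$, then $f_n$ is affine by \eqref{eq:nonlinear}. Hence $B_n=D_n$ is affine in $x_t$. By \eqref{eq:tweedie}, $p_t$ is Gaussian, and dividing characteristic functions shows that $\mu$ is Gaussian.

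Under the rule $A$, truth-telling is an equilibrium exactly when $f_n(y)=Ay$. In that case \eqref{eq:foc} reads
\[
\big(I-(1-\tfrac1n)A\big)\,\E[x_0\mid y_1]=\tfrac1nAy_1 .
\]
The right side has full support, so the matrix on the left is invertible and $\E[x_0\mid y_1]$ is linear. Tweedie's formula again makes $\mu$ Gaussian. Finally, $W_t(y)=Ay$ for all $y$ exactly when $\E x_0=0$ and $A=\Sigma(\Sigma+tI)^{-1}$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:stair}}

\paragraph{Step 1: Recovering the Score.}
Trigonometric polynomials with arbitrary real frequencies are dense in $L^2(\mu)$, by uniqueness of the Fourier transform. Fix such a field $H$, with frequencies of norm at most $\omega$. Then $H=Ph$ for a trigonometric polynomial $h$ with $\sup|h|\le C_He^{\sigma^2\omega^2/2}$. If $\sigma^2=o(\log n)$, then $\V(h)/n\to0$. Since $g_n$ minimizes $J_n^s$,
\[
\limsup\E|\bar g_n-s(x_0)|^2=\limsup J_n^s(g_n)\le\|H-s\|^2 .
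\]
The right side can be made arbitrarily small, and \eqref{eq:gap} then gives $\Delta_n=o(t^2)$. Under the alternative hypothesis, use a polynomial $H$. If it has degree $j$, then $\V(h)\le C_H(1+\sigma^{2j})=o(n)$ by Lemma~\ref{lem:hermite}(a).

\paragraph{Step 2: The Steps of the Staircase.}
Since $\mu$ has a density, Lemma~\ref{lem:flat} applies with $u=s$ and $h_n=g_n$. It gives $Pg_n\to q$ and $J_n^s(g_n)\to L(q)$. As $\varepsilon(t)\to0$, \eqref{eq:gap} gives $\Delta_n/t^2\to L(q)$. If $\lambda=0$, these limits force $\V(g_n)/n\to0$, and so $\E|\bar g_n-q(x_0)|^2\to0$ by \eqref{eq:J}. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:first}}

\paragraph{Step 1: The Limit Problem.}
By \eqref{eq:J}, $nR_n=\min_f\{n\|Pf-\id\|^2+\V(f)\}$. This is nondecreasing in $n$. It is at most $\V(f)$ for every $f$ with $Pf=\id$ $\mu$-a.e., and in particular at most $\V(\id)=d\sigma^2$. Thus $Pf_n\to\id$ in $L^2(\mu)$, and $\|f_n\|_{L^2(\nu)}^2=\|Pf_n\|^2+\V(f_n)$ is bounded.

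The forms $\V$ and $\V_{\ge2}$ are nonnegative bounded quadratic forms on $L^2(\nu)$, hence weakly lower semicontinuous. Any weak limit point $f$ of $(f_n)$ therefore satisfies $Pf=\id$ $\mu$-a.e.\ and $\V(f)\le\lim nR_n$. So $f$ attains the minimum that defines $\delta$, and $\lim nR_n=\V(f)=\sigma^2\delta$. As $f$ is not constant, $\delta>0$. This proves (i).

Under the hypothesis of (iii), the entire function $P(f-\id)$ vanishes on the support of $\mu$, hence everywhere. So $f=\id$ and $\delta=d$.

\paragraph{Step 2: The Efficiency Criterion.}
We show that, along any sequence of population sizes,
\begin{equation}\label{eq:rigid}
\Delta_n/t\to0\quad\Longrightarrow\quad M_n/t\to d .
\end{equation}
If $\Delta_n/t\to0$, then $\V_{\ge2}(f_n)\to0$ by \eqref{eq:nonlinear}. A weak limit point $f$ along this sequence has $\V_{\ge2}(f)=0$, so it is affine and $f=Pf=\id$ $\mu$-a.e. Since $\Sigma$ is nonsingular, $f=\id$. Hence $\delta=d$ and $M_n/t=R_n/t-\Delta_n/t\to d$.

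Part (ii) follows from \eqref{eq:rigid} and the inequalities $M_n\le R_n\le dt$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:speed}}

\paragraph{Step 1: Compactness up to Affine Maps.}
We may assume that $\ell=\liminf\Delta_n/t^3$ is finite, and pass to a subsequence along which it is the limit. By \eqref{eq:nonlinear},
\begin{equation}\label{eq:bounded}
\limsup\V_{\ge2}(g_n)\le\sigma^2\ell .
\end{equation}
There are thus points $a_n$, in a fixed ball of positive $\mu$-measure, at which $\sum_{j\ge2}v_j(g_n;a_n)$ is bounded. Put $G_n=Pg_n$, and let $Q_n$ be its affine Taylor polynomial at $a_n$. By Lemma~\ref{lem:hermite}(c), the functions $G_n-Q_n$ are locally uniformly bounded on $\C^d$. By Montel's theorem, they converge locally uniformly along a further subsequence.

\paragraph{Step 2: The Limit Is the Score.}
Let $\psi$ be a smooth vector field with compact support. We have $\E|\bar g_n-s_t(x_t)|^2=\Delta_n/t^2\to0$. Also, by \eqref{eq:tweedie} and \eqref{eq:rigid},
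\[
\big(\E[(\psi(x_0)-\psi(x_t))\cdot s_t(x_t)]\big)^2
\le\operatorname{Lip}(\psi)^2\,dt\;\E|s_t(x_t)|^2
=\operatorname{Lip}(\psi)^2\,d\,(d-M_n/t)\to0 .
\]
Integrating by parts against $p_t$, we obtain
\begin{align*}
\int\psi\cdot G_n\,d\mu=\E[\psi(x_0)\cdot\bar g_n]
&=\E[\psi(x_t)\cdot s_t(x_t)]+o(1)\\
&=-\E\dv\psi(x_t)+o(1)\ \longrightarrow\ -\int\dv\psi\,d\mu .
\end{align*}
With Step~1, this shows that $\int\psi\cdot Q_n\,d\mu$ converges for every $\psi$. These functionals separate the finite-dimensional space of affine maps, because $\Sigma$ is nonsingular. So $Q_n$ converges. Hence $G_n$ converges locally uniformly on $\C^d$ to an entire function $G$, and $\nabla\mu=G\mu$ in the sense of distributions.

The measure $\mu$ lies in a local Sobolev space $H^r_{\mathrm{loc}}$ for some $r<0$. The equation $\nabla\mu=G\mu$ raises any such exponent by one, so $\mu$ has a smooth density $p$. On every line, $p$ solves a homogeneous linear differential equation, so a single zero would force $p\equiv0$. Thus $p>0$ and $G=\nabla\log p$. All derivatives of $G_n$ converge pointwise to those of $G$, so Fatou's lemma and \eqref{eq:bounded} give $K(\mu)\le\ell$.

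\paragraph{Step 3: The Matching Upper Bound.}
Suppose that $s=Pg$ with $g\in L^2(\nu)$. Then $s\in L^2(\mu)$, and Lemma~\ref{lem:hermite}(a) gives $\V(g)=\sigma^2\big(\E|\nabla s(x_0)|^2+K(\mu)\big)<\infty$. Testing \eqref{eq:gap} with $g$ yields
\begin{equation}\label{eq:upper}
\Delta_n/t^3\le K(\mu)+\E|\nabla s(x_0)|^2-\varepsilon(t)/t .
\end{equation}
We bound $\varepsilon(t)$ from below by the argument of the van Trees inequality. For a smooth matrix field $\Psi\not\equiv0$ with compact support, put
\[
\zeta=(\dv\Psi+\Psi s)(x_0)+\Psi(x_0)\,\frac{x_t-x_0}{t},
\]
where the divergence is taken row by row. Integration by parts in $x_0$, against the joint density of $(x_0,x_t)$, gives
\[
\E\big[(s(x_0)-s_t(x_t))\cdot\zeta\big]=-\E\langle\nabla s,\Psi\rangle(x_0).
\]
Moreover, $\E|\zeta|^2=\E|\Psi(x_0)|^2/t+O(1)$. By Cauchy--Schwarz,
\[
\liminf_{t\to0}\frac{\varepsilon(t)}{t}\ge\frac{\big(\E\langle\nabla s,\Psi\rangle(x_0)\big)^2}{\E|\Psi(x_0)|^2}.
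\]
Such fields $\Psi$ are dense in $L^2(\mu)$, so the supremum of the right side is $\E|\nabla s(x_0)|^2$. Now \eqref{eq:upper} gives $\limsup\Delta_n/t^3\le K(\mu)$. \hfill$\Box$

\end{document}
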